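# Local Bidding Gives the Optimal Robustness Guarantee for Online Bipartite Matching with Arbitrary Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Ad display, job placement and inventory control all assign indivisible online items to offline items, whose rewards depend on the bundles they receive. Primal-dual algorithms and learned policies typically score each offline item separately and take the best score. Whether this loses anything in the worst case has been settled only problem by problem. In this paper, we prove that it never does for guarantees that must hold on every run. For arbitrary rewards, with no monotonicity, concavity or small-item assumption, the optimal competitive ratio is attained by letting each offline item bid using only what it has already won. The ratio is determined by an inequality about one offline item, so the online primal-dual method is complete for deterministic algorithms. It follows that vertex weights never lower the optimal ratio, and that for monotone rewards neither do edge weights with free disposal. We also characterize the exact ratio of any given local scoring policy over graphs of all sizes. Finally, we determine the optimal ratio for edge-weighted matching without free disposal at every capacity, and for budgeted matching with bids at most $1/c$ of the budget.

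## 1. Introduction

In online bipartite matching, items arrive one at a time and must be assigned irrevocably to offline items. Applications differ mainly in how an offline item values what it receives. An advertiser may count only its best impressions, a server has a hard capacity, and a bidder has a budget.

Each variant has its own expert algorithms, and the best ones look alike. Every offline item computes a score from its own state, and the highest score wins (Kalyanasundaram & Pruhs, 2000; Mehta et al., 2007; Feldman et al., 2009). When such a rule is known to be optimal, the proof is a hard instance built for that variant. Ma & Simchi-Levi (2020) remark that it is very surprising that scores designed separately for each item turn out to be optimal.

Learned policies have adopted the same form. LOMAR (Li et al., 2023) trains a shared network that scores each offline item, and obtains a guarantee on every run by switching to an expert when necessary. This leaves three questions. How much robustness can any method guarantee? Can separate scores reach that level, or is coordination needed? And how robust is a trained scoring policy by itself?

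In this paper, we answer these questions for arbitrary reward functions. We define a *certificate*, which is a bidding rule for one offline item satisfying one family of inequalities. Our main result, Theorem 4.1, says that a ratio can be guaranteed by some online algorithm if and only if a certificate for that ratio exists. One direction is the usual primal-dual argument. The contribution is the converse: a single adversary that turns the absence of a certificate into a loss for every algorithm, including algorithms that use global information and skip items strategically.

The theorem gives general reductions between matching problems (Corollaries 4.2 and 4.3). It extends to offline items that make online decisions of their own (Appendix D). A second duality theorem gives the exact ratio of a fixed local policy (Section 5). Finally, we use the main theorem to obtain two tight ratios by short calculations, without constructing any further graph (Section 6).

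## 2. Related Works

Expert algorithms for online matching go back to Karp et al. (1990). The primal-dual analysis is due to Buchbinder et al. (2007), and Huang & Zhang (2020) use it with configuration LPs. Niazadeh & Udwani (2026) give a survey. The sufficiency of our certificates is this standard argument.

The closest results show that primal-dual algorithms are optimal throughout a parametrized family. The families include concave functions of a linear load (Devanur & Jain, 2012), convex production costs (Huang & Kim, 2015; Tan et al., 2020), multiple prices (Ma & Simchi-Levi, 2020) and cancellations (Ekbatani et al., 2022). Patton (2025) obtains $1-1/e$ for divisible items and all concave objectives with diminishing returns. Azar et al. (2017) derive lower bounds by LP duality from chosen families of inputs. These results rely on the form of the rewards, and mostly concern divisible items or guarantees in expectation. Ours concerns indivisible items and assumes no structure.

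Another line of work learns matching policies (Alomrani et al., 2021), sometimes with adversarial training (Zuzic et al., 2020). Learning-augmented algorithms trade robustness against following advice (Jin & Ma, 2022; Li et al., 2023; Choo et al., 2025). We determine the range of robustness available on every run, but not this tradeoff.

Our proofs borrow several ideas. Shrinking neighborhoods appear in the lower bounds of Karp et al. (1990) and Kalyanasundaram & Pruhs (2000). Our adversary updates prices by projected gradient steps, as in approachability (Blackwell, 1956), online optimization (Zinkevich, 2003) and virtual queues (Neely, 2010). Theorem 5.1 is similar in spirit to the tightness of smoothness bounds for equilibria (Roughgarden, 2015), and to LP characterizations of greedy play under designed utilities (Konda et al., 2024).

## 3. Problem Formulation

### 3.1 Model

A *valuation* $f$ consists of a set $A$ of edge *types* and a value $f(S)\in\mathbb R\cup\{-\infty\}$ for every finite multiset $S$ of types, with $f(\emptyset)=0$. A multiset is *feasible* if its value is finite.

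There are $n$ offline items $u\in\mathcal U$ with known valuations $f_u$. Online items $v\in\mathcal V$ arrive sequentially. Each reveals its neighbors and a type $a_{uv}$ for each neighbor $u$. Any neighborhood and any types may occur, any number of times. The algorithm assigns $v$ to one neighbor or skips it.

If $u$ receives the multiset of types $S_u$, the total reward is $R=\sum_u f_u(S_u)$. The maximum over all assignments is $\mathrm{OPT}\ge0$. In the following examples the types are weights.

- **No free disposal:** $f(S)$ is the sum of $S$ if $|S|\le c$, and $-\infty$ otherwise.
- **Free disposal:** $f(S)$ is the sum of the $c$ largest weights in $S$.
- **Hard budget:** $f(S)$ is the sum of $S$ if this is at most $1$, and $-\infty$ otherwise.

The model also includes vector capacities, production costs and complementary items.

### 3.2 Objective

**Definition 1 (Competitiveness).** An algorithm is *$\rho$-competitive* on a class of instances if there is a function $B(n)=o(n)$ such that every instance in the class satisfies

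$$R\ge\rho\,\mathrm{OPT}-B(n).\tag{1}$$

It is *strictly* $\rho$-competitive if $B=0$.

As in Li et al. (2023), the guarantee must hold on every run, so a randomized algorithm must satisfy (1) with probability one. The algorithm may know $n$ and $|\mathcal V|$ and use unlimited computation.

Let $\rho^*(f)$ be the supremum of the ratios $\rho\in[0,1]$ achievable on instances in which every offline item has valuation $f$. Our objective is to characterize $\rho^*(f)$ and attain it.

## 4. Design of Local Bidding for Robustness

### 4.1 Local Bidding

The *history* of an offline item is the sequence $h=a_1\cdots a_k$ of types assigned to it. We write $h_i$ for its prefix of length $i$, and $f(h)$ for the value of its multiset. A *bidding rule* specifies a number $b(h,a)\ge0$ for every history $h$ and type $a$.

> **Algorithm 1: Local Bidding**
>
> For each online item $v$:
> 1. Each neighbor $u$, with current history $h$, bids $b_u(h,a_{uv})$.
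> 2. If some bid is positive, assign $v$ to a highest bidder. Otherwise skip $v$.

This is the scoring rule inside LOMAR, with features restricted to the offline item's own assignments.

### 4.2 Robustness Constraint

A history $h=a_1\cdots a_k$ is *live* if $b(h_{i-1},a_i)>0$ for every $i$. Algorithm 1 produces only live histories. The *surplus* of $h$ is

$$\alpha(h)=f(h)-\sum_{i=1}^k b(h_{i-1},a_i).$$

**Definition 2 (Certificate).** A bidding rule is a *$\rho$-certificate* for $f$ if, for every live history $h$ and every feasible multiset $T$,

$$\alpha(h)+\sum_{a\in T}\ \min_{0\le i\le|h|}b(h_i,a)\ \ge\ \rho f(T).\tag{2}$$

To interpret (2), think of a lone buyer who pays her winning bids. Her surplus must match that of a buyer with valuation $\rho f$ who shops in hindsight at the lowest bids she was prepared to make. Taking $T=\emptyset$ gives $\alpha(h)\ge0$. Hence live histories are feasible, and a $\rho$-certificate also certifies every smaller nonnegative ratio.

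### 4.3 Robustness Analysis

The results of this subsection are proved in Appendix A.

**Theorem 4.1.** *Let $\rho\in[0,1]$.*

*(a) If every offline item uses a $\rho$-certificate for its own valuation, then Algorithm 1 is strictly $\rho$-competitive under any tie-breaking.*

*(b) Suppose $f$ has no $\rho$-certificate. Then there are constants $\varepsilon_0>0$ and $C_0$, and a finite set of types, with the following property. For every $n$ and every online algorithm, some instance with these types and $n$ offline items of valuation $f$ has*

$$R\le\rho\,\mathrm{OPT}-\varepsilon_0n+C_0.$$

*For a randomized algorithm this holds with positive probability.*

*Consequently, $\rho^*(f)$ is the largest $\rho\in[0,1]$ for which $f$ has a $\rho$-certificate.*

The adversary in (b) maintains a price for each pair $(h,a)$. Since these prices are never a certificate, some inequality (2) is always violated. The adversary pushes offline items along the violating history and promises the bundle $T$ to the offline solution. It raises the prices of what it promises and lowers the prices of what it sends, which keeps promises and supply balanced. Skipping does not help the algorithm, because skipped items remain available to the offline solution.

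The main difficulty is that the promised items must be adjacent to the right offline items, while the algorithm decides which offline item ends with which history. We handle this with nested batches whose sizes shrink rapidly as histories grow.

Since certificates concern one offline item, different problems can be combined at no cost.

**Corollary 4.2.** *Let $\mathcal F$ be any family of valuations. Suppose each offline item has a valuation $\lambda f$ with $f\in\mathcal F$ and $\lambda>0$. The optimal competitive ratio is $\inf_{f\in\mathcal F}\rho^*(f)$, and it is attained strictly. It is unchanged by either of the following modifications.*

1. *The benchmark is the configuration LP, in which offline items receive random feasible bundles and each online item is used at most once in expectation.*
2. *Each online item may be shared by any set of neighbors from a downward-closed family revealed on its arrival.*

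Thus vertex weights and heterogeneity are always free. This was previously shown for particular problems, such as $b$-matching (Albers & Schubert, 2021). The second modification is a form of whole-page allocation (Devanur et al., 2013).

Call $f$ *monotone* if adding an element never decreases its value. Its *edge-weighted version with free disposal* has types $(a,w)$ with $w\ge0$, and values

$$\hat f(S)=\int_0^\infty f\big(\{a:(a,w)\in S,\ w>z\}\big)\,dz.$$

**Corollary 4.3.** *For monotone valuations on the same types, $\rho^*(f+g)\ge\min\{\rho^*(f),\rho^*(g)\}$. Moreover, $\rho^*(\hat f)=\rho^*(f)$ for every monotone $f$.*

The first statement holds even though optimal algorithms for $f$ and $g$ may send the same item to different neighbors. For $f(S)=\min\{|S|,c\}$, the second derives the display-ad guarantee of Feldman et al. (2009) from the unweighted ratio of Kalyanasundaram & Pruhs (2000), used as a black box.

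## 5. Exact Robustness of a Trained Policy

A trained policy may be robust even if its scores are not a certificate, since only their order and signs affect its decisions. We show that this is the only discrepancy.

Let all offline items have valuation $f$, and run Algorithm 1 with arbitrary real scores $\sigma(h,a)$ in place of bids. A history is *$\sigma$-live* if all scores along it are positive. We assume that such histories are feasible, as happens when infeasible actions are masked.

Let $Z$ be the set of scores $\sigma(h,a)$ with $h$ $\sigma$-live. A *calibration* is a nondecreasing map $\varphi:Z\to[0,\infty)$ that vanishes on nonpositive scores.

**Theorem 5.1.** *Let $\rho\in[0,1]$. The policy $\sigma$ is $\rho$-competitive under every tie-breaking if and only if, for some calibration $\varphi$, the bids $b=\varphi\circ\sigma$ satisfy (2) for every $\sigma$-live $h$ and feasible $T$. In that case it is strictly $\rho$-competitive. Otherwise it already fails on graphs in which every online item has at most two neighbors.*

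For finite-state policies this gives an exact test. Consider no free disposal with capacity $c$ and a finite set $W$ of positive weights. Suppose the score $\sigma(I,w)$ depends on a state $I$, which starts at $I_0$ and changes to a state $Iw$ when weight $w$ is won. Let $\mathcal I$ be the set of states reached by $\sigma$-live histories.

**Corollary 5.2.** *The competitive ratio of this policy, over graphs of all sizes and under worst-case tie-breaking, is the value of a linear program with $O(|\mathcal I||W|)$ variables and constraints.*

The program and both proofs are in Appendix B.

## 6. Applications

### 6.1 Setup

We first consider the main setting of Li et al. (2023): no free disposal, capacity $c$, and weights in $[1,\theta]$, where $\theta=w_{\max}/w_{\min}$. Their expert, Greedy, guarantees $1/(1+\theta)$ (Kim & Moon, 2020). Ma & Simchi-Levi (2020) give tight ratios in expectation. We determine the best guarantee on every run, for every $c$ and $\theta$.

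We then consider hard budgets with weights in $(0,\kappa]$. This is budgeted matching with general bids and no fractional last match. Yang et al. (2024) give competitive algorithms and an upper bound of $1-\kappa$, leaving a gap.

### 6.2 Results

The proofs are in Appendix C.

**Theorem 6.1.** *Without free disposal, the optimal ratio is $1/\gamma$, where $\gamma>1$ is the unique solution of*

$$\max_{1\le j\le c}\ (\gamma-1)\Big(\big(1+\tfrac1c\big)^j-1\Big)\Big(1+\frac\gamma c\Big)^{c-j}=\theta.\tag{3}$$

*It is attained by scores $w-x_j$, where the threshold $x_j$ depends only on the number $j$ of items already won.*

For $c=1$ this is Greedy's ratio, and for $\theta=1$ it is the $b$-matching ratio $1-(1+1/c)^{-c}$. For fixed $c$ and $\theta\to\infty$, it is asymptotic to $\theta^{-1/c}/c$. By Corollary 4.2, when capacities and weight ranges differ, the optimal ratio is the smallest individual one.

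LOMAR can guarantee any fraction of its expert's reward (Li et al., 2023, Theorem 4.1). With this rule as its expert, it therefore reaches every level of robustness that any method can guarantee on every run.

**Theorem 6.2.** *With hard budgets and $\kappa=1/c$ for an integer $c\ge1$, the optimal ratio is $1-(1+1/c)^{1-c}$. For general $\kappa\to0$, it is $1-\frac1e-\frac{3\kappa}{2e}+O(\kappa^2)$.*

For example, at $\kappa=1/3$ the bounds of Yang et al. (2024) are $2/5$ and $2/3$, and the answer is $7/16$.

## 7. Conclusion

For every reward function, local bidding attains the best ratio that can be guaranteed on every run, and a certificate for one offline item proves it. A similar certificate gives the exact ratio of any fixed local policy.

Several problems remain open. Our theorem does not cover guarantees in expectation, where randomization can help, or types that must arrive in a prescribed order, as with reusable resources. It also does not say when an optimal certificate has a short description. Finally, we do not know whether local rules attain the optimal tradeoff between robustness and following advice.

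# Appendix

Appendix A proves the results of Section 4, Appendix B those of Section 5, and Appendix C those of Section 6. Appendix D treats internal decisions. We write $x^+=\max\{x,0\}$, coordinatewise for vectors.

## A. Proof of Theorem 4.1

### A.1 Certificates Are Sufficient

Let $\beta_{uv}$ be the bid of $u$ on $v$. Let $p_v$ be the winning bid, or $0$ if $v$ is skipped, so that $\beta_{uv}\le p_v$. Let $\alpha_u$ be the final surplus of $u$. Then $R=\sum_u\alpha_u+\sum_vp_v$.

The final history of $u$ is live, and each bid of $u$ was made at one of its prefixes. So for every set $T_u$ of neighbors of $u$ whose types are feasible, (2) gives

$$\alpha_u+\sum_{v\in T_u}\beta_{uv}\ge\rho f_u(T_u).\tag{4}$$

Summing over the disjoint bundles of an optimal assignment proves (a).

### A.2 Finitely Many Tests

A *test* $\tau$ consists of a history $h=a_1\cdots a_k$ and a finite list of *requests* $(h_i,a)$ with $0\le i\le k$, whose types form a feasible multiset $T_\tau$.

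Vectors are indexed by pairs $(y,a)$ of a history and a type. Let $s_\tau$ be the indicator vector of the pairs $(h_{i-1},a_i)$, and let $d_\tau$ count the requests. The *margin* of $\tau$ at $b$ is

$$\mu_\tau(b)=\min\Big\{1,\ \ \rho f(T_\tau)-f(h)+b\cdot(s_\tau-d_\tau),\ \ b(h_0,a_1),\dots,b(h_{k-1},a_k)\Big\}.$$

The second term is $+\infty$ if $h$ is infeasible. The margin is continuous in $(\rho,b)$ in the product topology. A rule $b$ is a $\rho$-certificate exactly when no test has positive margin.

Put $\bar b(y,a)=1+f(ya)^+$ and $\mathcal B=\prod_{(y,a)}[0,\bar b(y,a)]$. This box is compact by Tychonoff's theorem.

Any certificate lies in $\mathcal B$ once its bids at non-live histories are set to zero. Indeed, if $y$ is live and $b(y,a)>0$, then $\alpha(ya)\ge0$ gives $b(y,a)\le f(ya)$. The pairs $(\rho,b)\in[0,1]\times\mathcal B$ with $b$ a $\rho$-certificate form a closed set containing $(0,0)$. So a largest certified $\rho$ exists, and the last statement of the theorem follows from (a) and (b).

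From now on, suppose $f$ has no $\rho$-certificate. The open sets $\{\mu_\tau>0\}$ cover $\mathcal B$. By compactness there are a finite set $\mathcal T$ of tests and $\varepsilon\in(0,1]$ such that

$$\max_{\tau\in\mathcal T}\mu_\tau(b)\ge\varepsilon\qquad\text{for all }b\in\mathcal B.\tag{5}$$

Let $A_0$ be the set of types occurring in $\mathcal T$, and let $K$ be the largest length of a history in $\mathcal T$. A *position* is a history over $A_0$ of length at most $K+1$. Let $X$ be the finite set of pairs $(y,a)$ in which $y$ is a position of length at most $K$ and $a\in A_0$. Put

$$P=\max_{x\in X}\bar b(x),\qquad L=\max\Big\{1,\max_{\tau\in\mathcal T}|T_\tau|\Big\},\qquad H=\max\Big\{1,\max_{\tau\in\mathcal T}f(T_\tau)\Big\}.$$

Every position $y$ has $f(y)\le P$.

A test is *admissible* for a price vector $b\in[0,\infty)^X$ if it meets three conditions:

- It belongs to $\mathcal T$, or it consists of a position and no requests.
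- Its margin at $b$ is at least $\varepsilon$.
- Each of its requests $x$ has $b(x)\le P$.

**Lemma A.1.** *Every $b\in[0,\infty)^X$ has an admissible test.*

*Proof.* Call a position *open* if all prices along it are at least $\varepsilon$. Suppose $b(y,a)>\bar b(y,a)$ for some $(y,a)\in X$ with $y$ open. Then the test with history $ya$ and no requests is admissible.

Otherwise, let $b'=\min\{b,\bar b\}$ on $X$ and $b'=0$ elsewhere. By (5), some $\tau\in\mathcal T$ has $\mu_\tau(b')\ge\varepsilon$. All prefixes of its history are open. Hence $b=b'\le P$ on every pair occurring in $\tau$, and $\tau$ is admissible. ∎

### A.3 The Adversary

Set

$$Q=\lceil P/\varepsilon\rceil+1,\qquad G=(K+1)Q+L,\qquad\eta=\varepsilon/G^2,\qquad C=\lceil(P+L)/\eta\rceil.$$

Starting from $D_{K+2}=0$, define for $j=K+1,\dots,0$

$$\Delta_j=C+LD_{j+1},\qquad M_j=\Big\lceil\frac{4H(K+1)|A_0|\Delta_j}{\varepsilon}\Big\rceil,\qquad D_j=D_{j+1}+|A_0|^jM_j.$$

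None of these constants depends on $n$ or on the algorithm.

Each position $y$ has a *pool* and a *queue*, both initially empty. They hold offline items whose history is $y$. A *retired* offline item receives no further edges. The initial price vector is $b^1=0$. Round $t=1,\dots,n$ proceeds as follows.

1. Add an unused offline item to the queue of the empty history. Choose a test $\tau$ admissible for $b^t$, with history $h$. Set $y$ to the empty history.

2. Repeat the first applicable case until this step ends.
   - If the pool of $y$ is empty, end the step. The round is *idle*.
   - If $y=h$, retire any member of the pool of $y$ and give it the requests of $\tau$. End the step. The round is *complete*.
   - Otherwise, let $a$ be the next type of $h$. Send online items *for $(y,a)$*, each adjacent to exactly the pool of $y$ by edges of type $a$, until one is assigned or $Q$ have been skipped.
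     - If one is assigned, move its recipient to the queue of $ya$ and set $y\leftarrow ya$.
     - If $Q$ are skipped, retire any member of the pool with no requests and end the step. The round is *refused*.

3. At each position $y$ whose pool is empty and whose queue has $M_{|y|}$ members, move the queue into the pool. These offline items form a *batch* of depth $|y|$.

4. If the round is idle, put $s^t=d^t=0$. Otherwise, let $s^t(x)$ count the online items sent for $x$ in this round, and let $d^t(x)$ count the requests for $x$ given to the retired item. Update
$$b^{t+1}=\big(b^t+\eta(d^t-s^t)\big)^+.$$

Each position visited in a round gains one offline item. It also loses one, unless its pool is empty. By induction, at the end of a round a position $y$ holds fewer than $M_{|y|}$ items if it has not yet formed a batch. If it has, it holds exactly $M_{|y|}$ items and its pool is nonempty. Hence:

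$$\text{after every round, positions of length at least }j\text{ hold at most }D_j\text{ offline items.}\tag{6}$$

An idle round raises the total held by one, and other rounds preserve it. So at most $D_0$ rounds are idle, and at most $D_0$ offline items never retire.

### A.4 The Loss of the Algorithm

We may assume $R>-\infty$. For a retired item $u$, let $T_u$ be the multiset of types in its requests.

**Lemma A.2.** *For every $x\in X$ and every interval $J$ of rounds,*

$$\sum_{t\in J}d^t(x)\le\sum_{t\in J}s^t(x)+C.\tag{7}$$

*Moreover, $\sum_{u\text{ retired}}\big(\rho f(T_u)-f(S_u)\big)\ge\varepsilon n/2-D_0$.*

*Proof.* By admissibility, a price rises only when it is at most $P$, and then by at most $\eta L\le L$. So all prices stay in $[0,P+L]$. Summing $\eta(d^t-s^t)\le b^{t+1}-b^t$ over $J$ gives (7).

Next, we claim that if round $t$ retires $u$, then

$$\rho f(T_u)-f(S_u)+b^t\cdot(s^t-d^t)\ge\varepsilon.\tag{8}$$

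In a complete round, $u$ has history $h$, $s^t\ge s_\tau$ and $d^t=d_\tau$. So (8) follows from the margin of $\tau$. In a refused round, $T_u=\emptyset$, $d^t=0$ and $f(S_u)\le P$. Also, $Q$ items were sent for a pair of price at least $\varepsilon$, so $b^t\cdot s^t\ge Q\varepsilon\ge P+\varepsilon$. This proves (8).

Since $\|s^t-d^t\|_2\le G$, we have

$$\|b^{t+1}\|_2^2\le\|b^t\|_2^2-2\eta\,b^t\cdot(s^t-d^t)+\eta^2G^2.$$

Telescoping from $b^1=0$ gives $\sum_tb^t\cdot(s^t-d^t)\le\eta G^2n/2=\varepsilon n/2$. Idle rounds contribute zero to this sum. Summing (8) over the at least $n-D_0$ other rounds proves the lemma. ∎

We next show that almost all requests can be served by distinct adjacent online items.

**Lemma A.3.** $\mathrm{OPT}\ge\sum_{u\text{ retired}}f(T_u)-\varepsilon n/4$.

*Proof.* If $u$ has a request $(y,a)$, then $y$ is a prefix of its history. So $u$ belonged to exactly one batch at $y$.

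Fix $x=(y,a)\in X$ with $|y|=j$, and a batch at $y$ formed in round $t_0$. Suppose a member $u$ leaves the pool in round $t_u$. Then $u$ is adjacent, with type $a$, to every online item sent for $x$ in rounds $t_0+1,\dots,t_u$.

List all requests for $x$ eventually given to members of this batch, in nondecreasing order of $t_u$. Let the $r$-th belong to $u$. The first $r$ requests belong to members that have left the pool by the end of round $t_u$. These members are of two kinds.

- Some have retired by then. They retired in rounds $t_0+1,\dots,t_u$, so they have at most $\sum_{t=t_0+1}^{t_u}d^t(x)$ requests for $x$.
- The rest are then at positions of length at least $j+1$. By (6), they eventually receive at most $LD_{j+1}$ requests.

By (7), it follows that

$$r\le\sum_{t=t_0+1}^{t_u}s^t(x)+\Delta_j.$$

For $r>\Delta_j$, serve the $r$-th request with the $(r-\Delta_j)$-th online item sent for $x$ after round $t_0$. That item was sent while $u$ was in the pool, so it is adjacent to $u$. Each online item is sent for one pair and to one batch, so none is used twice.

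An offline item joins at most one batch of each depth. Thus there are at most $n/M_j$ batches of depth $j$, and the number of unserved requests is at most

$$\sum_{j=0}^K\frac n{M_j}|A_0|\Delta_j\le\frac{\varepsilon n}{4H}.$$

Give each retired item its bundle if all its requests are served, and give every other offline item nothing. Each omitted bundle has value at most $H$. ∎

The items that never retire contribute at most $PD_0$ to $R$. Since $0\le\rho\le1$, the two lemmas give

$$\rho\,\mathrm{OPT}-R\ge\varepsilon n/4-(P+1)D_0.$$

This holds whatever the algorithm does. The adversary sends at most $(K+1)Qn$ online items and can pad with isolated ones, so $|\mathcal V|$ may be announced in advance.

Fix the adversary's arbitrary choices deterministically. There are then finitely many possible transcripts. Against a randomized algorithm one of them has positive probability, and we take its instance. This proves (b). ∎

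### A.5 Proofs of the Corollaries

*Proof of Corollary 4.2.* Instances with a single valuation give the upper bound in every case. If $b$ is a certificate for $f$, then $\lambda b$ is one for $\lambda f$. So Theorem 4.1 gives the matching guarantee.

For the configuration LP, average (4) over the random bundles and use $\beta_{uv}\le p_v$.

For shared items, choose an allowed set of positive bidders with the largest total bid, and let $p_v$ be this total. Then $R=\sum_u\alpha_u+\sum_vp_v$ still holds. The bids of any allowed set sum to at most $p_v$, so summing (4) proves the claim. ∎

*Proof of Corollary 4.3.* We first show that a certificate $b$ for a monotone $f$ can be made to satisfy (2) at every history. Define a live subsequence $h^\circ$ of $h$ recursively. The empty history is its own subsequence. Put $(ha)^\circ=h^\circ a$ if $b(h^\circ,a)>0$, and $(ha)^\circ=h^\circ$ otherwise.

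Let $b'(h,a)=b(h^\circ,a)$. The payments and minimum bids of $b'$ along $h$ equal those of $b$ along $h^\circ$, and $f(h)\ge f(h^\circ)$. So $b'$ satisfies (2) at $h$.

Take such rules for $f$ and $g$ at the smaller of the two ratios, and add them. A minimum of sums is at least the sum of the minima, so the result is a certificate for $f+g$.

For the second statement, let $f_z$ be the integrand defining $\hat f$. It is monotone, and $\rho^*(f_z)\ge\rho^*(f)$, because an algorithm can ignore edges of weight at most $z$. On any finite set of types, $\hat f$ is a finite nonnegative combination of the $f_z$. So the ratio $\rho^*(f)$ is achievable on that set. The hard instances of Theorem 4.1(b) use a fixed finite set of types, and hence $\hat f$ has a $\rho^*(f)$-certificate. Restricting to $w=1$ gives the reverse inequality. ∎

## B. Proof of Theorem 5.1

Suppose a calibration exists. Let $p_v$ be $\varphi$ of the winning score, or $0$ if $v$ is skipped. Every neighbor's calibrated bid is at most $p_v$, so the argument of Appendix A.1 gives $R\ge\rho\,\mathrm{OPT}$.

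Now suppose none exists. The unknowns are the values $\varphi(z)\ge0$ for positive $z\in Z$. The constraints are monotonicity, together with one linear inequality for each test with a $\sigma$-live history.

**A finite subsystem.** For each positive $z\in Z$, choose a $\sigma$-live $h$ and a type $a$ with $\sigma(h,a)=z$. The test with history $ha$ and no requests forces $\varphi(z)\le f(ha)^+$. These bounds define a compact box, so finitely many constraints already have no solution in the box. Add the bounding tests for the unknowns in those constraints. The resulting finite system has no nonnegative solution.

Let $z_1<\dots<z_m$ be the positive scores occurring in it. Impose monotonicity on all of them by writing $\varphi(z_i)=\xi_1+\dots+\xi_i$ with $\xi\ge0$. Call the steps of a test's history its *wins*. Let $E_i(\tau)$ be the number of wins of $\tau$ with score at least $z_i$, minus the number of its requests with score at least $z_i$. If $\tau$ has history $h^\tau$, its inequality is

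$$\sum_i\xi_iE_i(\tau)\le f(h^\tau)-\rho f(T_\tau).$$

By Farkas' lemma, there are multipliers $\lambda_\tau\ge0$ with

$$\sum_\tau\lambda_\tau E_i(\tau)\ge0\ \text{ for all }i,\qquad\delta:=\sum_\tau\lambda_\tau\big(\rho f(T_\tau)-f(h^\tau)\big)>0.$$

The first conditions define a rational cone and the last is strict, so we may take the multipliers to be integers. List the tests with these multiplicities as $\tau_1,\dots,\tau_J$. By sorting on scores, pair every request of positive score with a distinct win of at least that score.

**The instance.** Create offline items $(j,g)$ for $1\le j\le J$ and $1\le g\le N$, and divide time into slots. In slot $g+2i-1$, send an online item intended as the $i$-th win of $(j,g)$, with the type prescribed by $\tau_j$. Under this plan, $(j,g)$ has history $h^{\tau_j}_i$ throughout slot $g+2i$. Serve each request $(h^{\tau_j}_i,a)$ in that slot as follows.

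- If its score is nonpositive, send an extra online item adjacent only to $(j,g)$, with type $a$.
- Otherwise it is paired with the $i'$-th win of some $\tau_{j'}$. Put $g'=g+2i-2i'+1$. If $1\le g'\le N$, add an edge of type $a$ from $(j,g)$ to the item intended for $(j',g')$ in this slot.

Here $g'\ne g$, since their difference is odd. The pairing is injective, so every online item serves at most one request and has at most two neighbors.

Break ties in favor of intended winners. By induction on arrivals, the policy skips the extra items and follows the plan. For all but $O(1)$ values of $g$, every request is served. Hence $\rho\,\mathrm{OPT}-R\ge\delta N-O(1)$, while $n=JN$. ∎

*Proof of Corollary 5.2.* Draw an arc $I\to Iw$ of length $\ell(I,w)=w-\varphi(\sigma(I,w))$ whenever $\sigma(I,w)>0$. The $\sigma$-live histories are the walks from $I_0$, and surplus equals length. There are no cycles, since these walks have at most $c$ arcs.

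A feasible $T$ is any multiset of at most $c$ weights. So (2) says that, for all $I$ and $w$, every walk from $I_0$ that visits $I$ has length at least $c\,(\rho w-\varphi(\sigma(I,w)))^+$.

The program maximizes $\rho\in[0,1]$ over calibrations $\varphi$ and real numbers $\pi(I),\omega(I)$, subject to

$$\pi(I_0)\le0,\qquad\omega(I)\le0\quad\text{for all }I,$$

$$\pi(Iw)\le\pi(I)+\ell(I,w),\qquad\omega(I)\le\omega(Iw)+\ell(I,w)\quad\text{for all arcs},$$

$$\pi(I)+\omega(I)\ge0,\qquad\pi(I)+\omega(I)\ge c\big(\rho w-\varphi(\sigma(I,w))\big)\quad\text{for all }I,w.$$

The first two lines have a pointwise largest solution. In it, $\pi(I)$ is the shortest length of a walk from $I_0$ to $I$, and $\omega(I)$ is the shortest length of a possibly empty walk from $I$. The third line is therefore exactly the required condition. ∎

## C. Proofs for Section 6

### C.1 No Free Disposal

Let $\rho=1/\gamma\in(0,1]$, and define

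$$x_0=0,\qquad x_{j+1}=\Big(1+\frac1c\Big)x_j+\frac{\gamma-1}c\max\{1,x_j\}.$$

This sequence is nondecreasing. We show that a $\rho$-certificate exists if and only if $x_c\ge\theta$.

Suppose $x_c\ge\theta$, and bid $b(h,w)=\rho(w-x_{|h|})^+$. Live histories have length at most $c$. A win after $j$ earlier wins has $w\ge\max\{1,x_j\}$, and it raises the surplus by

$$(1-\rho)w+\rho x_j\ge\rho c\,(x_{j+1}-x_j).$$

Hence $\alpha(h)\ge\rho c\,x_{|h|}$. Every bid for $w$ along $h$ is at least $\rho(w-x_{|h|})$, and a feasible $T$ has at most $c$ elements. So (2) holds.

Conversely, suppose $x_c<\theta$ and $b$ is a certificate. Define $x'_j$ by the same recursion, with $w_j=\max\{1,x'_j+\delta\}$ in place of the maximum. For small $\delta>0$, all of $w_0,\dots,w_c$ lie in $[1,\theta]$.

Let $h$ be live, of length $j\le c$, with $\alpha(h)\le\rho c\,x'_j$. Applying (2) to $c$ copies of $w_j$ gives

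$$b(h,w_j)\ge\rho(w_j-x'_j)>0.$$

So $hw_j$ is live, and if $j<c$ its surplus is at most $\rho c\,x'_{j+1}$. Starting from the empty history, we obtain a live history of length $c+1$. This is infeasible, a contradiction.

Finally, each step of the recursion takes the larger of two increasing maps, $x\mapsto(1+1/c)x+(\gamma-1)/c$ and $x\mapsto(1+\gamma/c)x$. It uses the first while $x<1$ and the second afterwards. So $x_c$ equals the left side of (3). That expression is continuous and strictly increasing from $0$ to $\infty$ for $\gamma\ge1$. Theorem 6.1 now follows from Theorem 4.1. ∎

### C.2 Hard Budgets

Let $\rho=1-(1+1/c)^{1-c}$. For $h=w_1\cdots w_k$, put

$$z(h)=(1-\rho)\prod_i(1+w_i),\qquad b(h,w)=w\,(1-z(h))^+.$$

For $0\le w\le1/c$ we have $1+w\ge(1+1/c)^{cw}$. So a positive bid implies $\sum_iw_i<1-1/c$, and live histories are feasible.

By induction, live histories satisfy $\alpha(h)=z(h)-(1-\rho)\ge0$. Bids are nonincreasing along a history. If $T$ has total weight $t\le1$, the left side of (2) is therefore

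$$\alpha(h)+t\,(1-z(h))^+\ge t\,\big(\alpha(h)+1-z(h)\big)=\rho t.$$

Thus $b$ is a certificate.

Conversely, suppose $b$ is a $\rho'$-certificate with $\rho'>\rho$, and put $z'(h)=1-\rho'+\alpha(h)$. Let $h$ be live and let $w=1/m$ for an integer $m\ge c$. Applying (2) to $m$ copies of $w$ gives $b(h,w)\ge w(1-z'(h))$. So if $z'(h)<1$, then $hw$ is live and $z'(hw)\le(1+w)z'(h)$.

Choose $m$ so large that

$$(1-\rho')(1+1/c)^{c-1}(1+1/m)<1.$$

Then $c-1$ weights $1/c$, followed by $1/m$ and another $1/c$, form a live history. Its total weight exceeds $1$, a contradiction.

Theorem 4.1 gives the exact ratio for $\kappa=1/c$. The optimal ratio is nonincreasing in $\kappa$. Comparing with $c=\lfloor1/\kappa\rfloor$ and $c=\lceil1/\kappa\rceil$ gives the expansion in Theorem 6.2. ∎

## D. Offline Items with Internal Decisions

An offline item may face an online problem of its own, such as which stored items to discard for good or which campaign to charge. Suppose that on receiving type $a$ after history $y$, the algorithm must also choose a *mode* from a nonempty finite set that depends on $(y,a)$.

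Histories are now sequences of type–mode pairs. The online reward $f$ is any function from histories to $\mathbb R\cup\{-\infty\}$ that is zero on the empty history. The benchmark $\mathrm{OPT}$ is defined by a valuation $g$ on multisets of types, so only the offline value must be independent of arrival order.

A certificate now consists of bids $b(y,a)$ and a mode rule $m(y,a)$. A history is live if it follows $m$ and its bids are positive. We require (2) with $\rho g(T)$ on the right. Algorithm 1 uses the winner's mode rule.

**Theorem D.1.** *Theorem 4.1 holds in this model.*

*Proof.* Appendix A.1 applies with $g$ as the offline valuation. In Appendices A.2–A.4, evaluate requested bundles by $g$, and let $\bar b(y,a)$ be one plus the largest value of $f^+$ over the histories obtained by appending $a$ and a mode to $y$.

Apply compactness to the product of $\mathcal B$ with the space of mode rules. For this step, give a test margin zero if its history does not follow $m$. Margins remain continuous, since the mode sets are finite. We again obtain attainment of the largest ratio and, when there is no certificate, a finite set of tests satisfying (5).

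There are finitely many positions. In the definition of $D_j$, replace $|A_0|^j$ by the number of positions of length $j$. Define admissibility as before, without reference to a mode rule. The proof of Lemma A.1, with open positions required to follow $m$, shows that for every $b$ and every $m$ some admissible test follows $m$.

Fix $b$. By backward induction on length, call a position $y$ *good* if either of the following holds:

- It is the history of an admissible test.
- Some $(y,a)\in X$ has price at least $\varepsilon$, and every mode for it leads to a good position.

The empty history is good. Otherwise, at every position $y$ that is not good and for every $(y,a)\in X$ of price at least $\varepsilon$, choose a mode leading to a position that is not good. Extend these choices to a mode rule. An admissible test following this rule would have a history that is not good, a contradiction.

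In each round, the adversary now selects its test adaptively. If the current position is the history of an admissible test, it uses that test. Otherwise it sends a type supplied by the second condition, and the algorithm's mode determines the next good position. Empty pools and refusals are handled as before.

A complete round still traverses the history of an admissible test. A refused round still sends $Q$ items for a pair of price at least $\varepsilon$. Together with (6), these are the only properties of the choice of test used in Lemmas A.2 and A.3. The rest of the proof is therefore unchanged. ∎
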